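\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\tilde{\mathbf{n}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Error Accumulation in Decentralized Federated Learning Over Fading Channels: Two-Sided Bounds on Every Graph and a Universal Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In analog decentralized federated learning (DFL), receivers invert the fading channel. Under Rayleigh fading this leaves noise of infinite variance in the model parameters. Local training works against the noise, but with bounded gradients it does so only at a bounded speed. We ask how much of the error survives. For every doubly stochastic mixing matrix, every realization of the channel, and all Lipschitz losses satisfying a linear growth condition, convex or not, we bound the time-averaged error from above and below by one explicit functional of the noise, evaluated at two thresholds. For Nakagami fading this determines the expected error on every graph, up to constants independent of the graph, its size and the number of rounds $T$. Large networks have a critical Nakagami parameter above which errors stop accumulating: it is $5/6$ on chains and rings and $3/4$ on planar grids. On a fixed network with Rayleigh fading and convex losses, the time-averaged loss is asymptotic to $A\ln T$ in expectation and to $\frac12A\ln T$ in probability. The explicit constant $A$ depends on neither the losses nor the topology.
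\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecentralized} federated learning (DFL) lets wireless devices train a model without a server. In the framework of \cite{liu}, each device alternates $\tau_1$ gradient steps with $\tau_2$ rounds of averaging with its neighbors. Yan and Li \cite{yan} analyzed this framework for Lipschitz losses when the parameters are sent uncoded over Rayleigh block fading and recovered by channel inversion. Their bound on the accumulated error is linear in the number of update rounds $T$, and it treats the inversion factor as a constant. It leaves out two opposing effects. First, the inversion factor $1/|h|$ is random and has infinite second moment \cite{gv}, so one deep fade can throw a device very far from the optimum. Second, training pulls the device back. This is slow, because gradients are bounded, but averaging spreads the error over many devices, which then remove it in parallel. The outcome of this competition, and the role of the graph in it, appear not to have been studied.

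Earlier work falls into three groups. 1) \emph{Finite variance.} DFL over noisy links is analyzed in \cite{xing,chel,lars}, and \cite{vers,take} sharpen the analysis of decentralized stochastic gradient descent (SGD) and its dependence on the topology. These are second-moment analyses and do not apply to inverted Rayleigh fading. 2) \emph{Heavy tails.} The usual response is to change the algorithm, by truncating the inversion \cite{zhu}, by making the consensus step nonlinear \cite{vuk,baj}, or by clipping gradients \cite{arm}. For unmodified SGD on one machine, \cite{fat} obtains worst-case rates under a moment condition, and \cite{gur} studies the heavy tails that multiplicative gradient noise creates in decentralized SGD. These results do not determine the error that a given channel causes on a given graph. 3) \emph{Queues and sandpiles.} One device with one parameter behaves like a queue. The mean waiting time of a stable queue is finite exactly when the service time has finite variance \cite{kw}. Finite variance is also the condition for $\sum_k\Pr(|S_k|>ck)<\infty$ when $S_k$ is a centered random walk \cite{hr,erd}. The closest result we know on graphs is due to Bou-Rabee, Peres and Sava-Huss \cite{bps}. For the divisible sandpile on $\mathbb{Z}^d$, they identify $1+2/d$ as the critical moment for a finite mean odometer. Their recursion is scalar and one-sided, its input is frozen in time, and it is solved by optimal stopping. In DFL the state is a vector, errors in different directions cancel, and the update need not preserve any order, so that representation is unavailable.

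We determine the accumulated error of the unmodified algorithm. The contributions are the following.

\begin{itemize}
\item We prove a deterministic two-sided bound (Theorem~\ref{t1}). The error is governed by how often, and over how many time scales, a moving average of the mixed noise exceeds the speed of training. The bound needs no convexity, smoothness, spectral gap, or assumption on the noise.

\item For Nakagami fading we evaluate this bound on every graph (Theorem~\ref{t2}). For Rayleigh fading and $\tau_2=1$, the growth of the error is $\sum_{k\le T}\|\bP^k\|_{\mathrm F}^2/(Nk)$, where $\bP$ is the mixing matrix of the $N$ devices. On large $d$-dimensional grids, the error stays bounded exactly when the Nakagami parameter exceeds $(d+4)/(2d+4)$ (Corollary~\ref{c2}).

\item For Rayleigh fading and convex losses we find the exact long-run behavior, both in expectation and in probability (Theorem~\ref{t3}). For comparison, we also determine the order of the long-run error without fading (Theorem~\ref{t4}).
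\end{itemize}

Section II sets up the model. Section III treats an arbitrary channel realization, Section IV treats random channels, and Section V concludes. The proofs are in the appendices. The paper is analytical and reports no simulations.

\section{System Model and Preliminaries}

Device $i\in\{1,\dots,N\}$ has a differentiable loss $F_i:\mathbb{R}^m\to\mathbb{R}$. At the start of update round $t$ it holds $\bw_{t,i}$, the $i$-th column of $\bw_t\in\mathbb{R}^{m\times N}$. All devices start from the same point, which we take as the origin, so $\bw_1=0$. We write $|\cdot|$ for the Euclidean norm. With the loss gap $\Delta_t$ of \cite{yan}, we study
\begin{equation}
\Delta_t=\frac1N\sum_{i=1}^N\big(F_i(\bw_{t,i})-\min F_i\big),\qquad
\bar\Delta_T=\frac1T\sum_{t=1}^T\Delta_t,\qquad
W_T=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N|\bw_{t,i}|.
\end{equation}

\subsection{Local training model}

Device $i$ takes $\tau_1$ gradient steps from $\bw^{(0)}_{t,i}=\bw_{t,i}$, through the points $\bw^{(j)}_{t,i}$, and arrives at
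\begin{equation}
\tilde\bw_{t,i}=\bw_{t,i}-g_{t,i},\qquad g_{t,i}=\eta\sum_{j=0}^{\tau_1-1}\nabla F_i(\bw^{(j)}_{t,i}).
\end{equation}
The learning rate $\eta$ is constant. The analysis in \cite{yan} uses summable rates. With those, training covers only a bounded total distance and cannot remove persistent noise.

\subsection{Communication model}

As in \cite{yan}, one analog communication round maps the parameter matrix $\mathbf{x}$ to $(\mathbf{x}+\bn)\bP$, where $\bn$ is the noise after channel inversion. With $\bQ_k=\bP^{k\tau_2}$, a full update round is
\begin{equation}\label{dyn}
\bw_{t+1}=(\bw_t-g_t)\bQ_1+\xi_{t+1},\qquad
\xi_{t+1}=\sum_{j=1}^{\tau_2}\bn_{t,j}\bP^{\tau_2+1-j},\qquad \xi_1=0.
\end{equation}

In Section III the matrices $\xi_2,\xi_3,\dots$ are arbitrary. In Section IV the columns of all the $\bn_{t,j}$ are independent copies of
\begin{equation}
\tilde n=\sigma z/|h|,\qquad z\sim\mathcal{N}(0,\mathbf{I}_m).
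\end{equation}
Here $\sigma>0$ accounts for noise power, transmit power and path loss. The gain $|h|^2$ is independent of $z$ and is Gamma distributed with mean $1$ and shape $\nu>1/2$. This is Nakagami fading, and $\nu=1$ is Rayleigh fading. Put $\alpha=2\nu$ and $s=\sigma\sqrt m$.

We write $X\asymp Y$ when $X/Y$ lies between two positive constants. We have $\Pr(|h|^2<y)\asymp\min\{1,y^\nu\}$. Uniformly in $m$, $\E(|z|/\sqrt m)^\alpha$ is bounded above and $\Pr(|z|>\sqrt m/2)$ is bounded below. Hence
\begin{equation}\label{tail}
\Pr(|\tilde n|>x)\asymp\min\{1,(s/x)^\alpha\},
\end{equation}
with constants depending only on $\alpha$. For Rayleigh fading, dominated convergence gives $x^2\Pr(|\tilde n|>x)\to s^2$.

\subsection{Preliminaries}

Three assumptions hold throughout.

\begin{assumption}\label{a1}
$|\nabla F_i(x)|\le G$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}\label{a2}
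There are $\mu>0$ and $R\ge0$ with $\ip{\nabla F_i(x)}{x}\ge\mu(|x|-R)$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}\label{a3}
$\bP$ is doubly stochastic. It need not be symmetric.
\end{assumption}

Assumptions~\ref{a1} and~\ref{a3} correspond to those of \cite{yan}. Assumption~\ref{a2} says that training pulls a distant model back. Every convex Lipschitz loss with a nonempty bounded set of minimizers satisfies it, because $\ip{\nabla F_i(x)}{x}\ge F_i(x)-F_i(0)$ and such a loss grows linearly. Huber and logistic regression are examples whenever their minimizer is unique. The losses may also be nonconvex and may differ between devices. We use the constants
\begin{equation}
L=\eta\tau_1G,\qquad K=G/\mu\ge1,\qquad B=R+KL.
\end{equation}
Thus $|g_{t,i}|\le L$, and $L$ is the maximal speed of training per update round.

All minimizers of $F_i$ lie in the ball of radius $R$. Outside radius $2R$, the radial derivative of $F_i$ is at least $\mu/2$. Therefore
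\begin{equation}\label{lossdist}
\tfrac{\mu}{2}W_T-\mu R\le\bar\Delta_T\le G(W_T+R),
\end{equation}
and bounds on $W_T$ are also bounds on the loss gap.

\section{Performance Analysis for an Arbitrary Channel Realization}

\subsection{Overload of the noise}

Noise should be harmless if, after mixing, it arrives more slowly than training can remove it. The following quantity measures the failure of this condition over all time scales.

\begin{definition}[Overload]
The moving average of the noise at time scale $r\ge0$ is
\begin{equation}\label{avg}
(\cA_r\xi)_t=\frac1{1+r}\sum_{k=0}^{t-1}\Big(\frac r{1+r}\Big)^k\xi_{t-k}\bQ_k .
\end{equation}
The overload at speed $c>0$ is
\begin{equation}
D_T(c)=\frac1{NT}\int_0^\infty\#\big\{(t,i):\ t\le T,\ |(\cA_r\xi)_{t,i}|>c\big\}\,dr .
\end{equation}
\end{definition}

The overload depends on the noise and the graph, but not on the losses. It is a network version of the Hsu--Robbins series $\sum_k\Pr(|S_k|>ck)$.

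\subsection{Performance Analysis}

\begin{theorem}\label{t1}
For every $N$, $\bP$, $T$ and every noise sequence,
\begin{equation}\label{main}
\frac L4\,D_T(2L)-L\ \le\ W_T\ \le\ C_0\,L\,D_T\Big(\frac L{4K}\Big)+5B,
\end{equation}
where $C_0$ is an absolute constant. One may take $C_0=3\cdot10^5$.
\end{theorem}

\textit{Proof: Given in Appendix A.}\hfill$\qed$

The two thresholds differ by the factor $8K$, and we have not optimized $C_0$. An additive term such as $B$ is unavoidable, since the assumptions say almost nothing about the losses within distance $R$ of the start. This term does not depend on the channel, the graph, $N$ or $T$.

\begin{remark}
The proof uses only that the mixing matrices are nonnegative, with row and column sums at most one. It therefore covers time-varying matrices, including those obtained by zeroing lost packets in the digital scheme of \cite{yan}. One replaces $\bQ_k$ in \eqref{avg} by the product of the last $k\tau_2$ matrices. Since $\xi$ is arbitrary, link-dependent noise and correlated fading are covered as well.
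\end{remark}

The upper bound is the harder half. Its proof rests on a budget: the level sets of the moving averages of the parameters have total size controlled by the total error (Lemma~\ref{l1}). Where there is no overload, training has been shrinking the parameters, so their moving averages are typically larger than their present values. If this held almost everywhere, the budget would be exceeded. Hence the overload is at least a fixed fraction of the error (Lemma~\ref{l2}).

\section{Performance Analysis on Fading Channels}

\subsection{Performance Analysis}

For Nakagami fading, the graph and the horizon enter through the single quantity
\begin{equation}\label{sigma}
\Sigma_T=\frac1N\sum_{n=1}^{T\tau_2}\Big\lceil\frac n{\tau_2}\Big\rceil^{1-\alpha}\sum_{i,j=1}^N\big((\bP^n)_{ij}\big)^\alpha .
\end{equation}

\begin{theorem}\label{t2}
Let $\Gamma\ge1$ satisfy $\tau_2s\le\Gamma L$. There are constants $c,C>0$, depending only on $\alpha$, $K$ and $\Gamma$, such that for all $N$, $\bP$ and $T\ge2$,
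\begin{equation}\label{two}
c\,s^\alpha L^{1-\alpha}\,\Sigma_T\ \le\ \E W_T\ \le\ C\big(s^\alpha L^{1-\alpha}\,\Sigma_T+B\big).
\end{equation}
The lower bound also holds for the last iterate, that is, for $\frac1N\sum_i\E|\bw_{T+1,i}|$.
\end{theorem}

\textit{Proof: Given in Appendix B.}\hfill$\qed$

Both bounds hold for every admissible family of losses, not only for a worst case. When all parameters other than $N$, $\bP$ and $T$ are fixed, \eqref{lossdist} gives
\begin{equation}\label{order}
1+\E\bar\Delta_T\asymp1+\Sigma_T .
\end{equation}

\begin{corollary}\label{c1}
For Rayleigh fading, $\Sigma_T=\frac1N\sum_{n\le T\tau_2}\|\bP^n\|_{\mathrm F}^2/\lceil n/\tau_2\rceil$. Suppose also that $\tau_2=1$ and that $\bP$ is symmetric, with eigenvalues $\lambda_1=1$ and $|\lambda_j|<1$ for $j\ge2$. Then, as $T\to\infty$,
\begin{equation}
\Sigma_T=\underbrace{\frac1N\sum_{k=1}^T\frac1k}_{\text{accumulation}}
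+\underbrace{\frac1N\sum_{j=2}^N\ln\frac1{1-\lambda_j^2}}_{\text{topology}}-\,o(1).
\end{equation}
\end{corollary}

\textit{Proof: Put $\alpha=2$ in \eqref{sigma} and use $\|\bP^n\|_{\mathrm F}^2=\sum_j\lambda_j^{2n}$.}\hfill$\qed$

The cost of a sparse graph is thus an average of logarithms over the whole spectrum. It stays bounded on a ring, although the inverse spectral gap of a ring is of order $N^2$.

\subsection{Impact of graph topology}

The inner sum in \eqref{sigma} lies between $N^{2-\alpha}$ and $N$. On any fixed network, $1+\E\bar\Delta_T$ is therefore bounded for $\nu>1$, of order $\ln T$ for $\nu=1$, and of order $T^{2-2\nu}$ for $\nu<1$. Large networks tolerate more severe fading.

By a \emph{$d$-dimensional grid} we mean a periodic cubic grid in which a device gives weight $1/(2d+1)$ to itself and to each neighbor. For $d=1$ this is a ring. We also include the chain with weight $1/3$ on each link under $d=1$.

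\begin{corollary}\label{c2}
Fix all parameters except $N$ and $T$. On a $d$-dimensional grid,
\begin{equation}\label{grid}
1+\E\bar\Delta_T\asymp\sum_{k=1}^Tk^{-(\alpha-1)(d+2)/2}+\sum_{k=1}^T(Nk)^{1-\alpha}.
\end{equation}
In particular, with $\nu_d=\frac{d+4}{2d+4}$, we have for $T\ge2$ and $N\ge T^{d/2}$,
\begin{equation}
1+\E\bar\Delta_T\asymp
\begin{cases}
1,&\nu>\nu_d,\\
\ln T,&\nu=\nu_d,\\
T^{(d+2)(\nu_d-\nu)},&\nu<\nu_d .
\end{cases}
\end{equation}
\end{corollary}

\textit{Proof: Given in Appendix C.}\hfill$\qed$

The threshold is $5/6$ for chains and rings and $3/4$ for planar grids. It has a simple interpretation. An error of size $x$ is shared by about $k^{d/2}$ devices after $k$ rounds, so it is removed once $k^{1+d/2}\approx x$. Its total cost is then about $x^{1+2/(d+2)}$, which has a finite mean exactly when $\nu>\nu_d$. For Rayleigh fading, \eqref{grid} is of order $1+(\ln T)/N$. Adding devices therefore slows the accumulation.

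\subsection{Long-run law and allocation of resources}

For Rayleigh fading and convex losses, the leading term can be found exactly.

\begin{theorem}\label{t3}
Let the fading be Rayleigh, let every $F_i$ be convex, and let $\bP^n\to\frac1N\mathbf{1}\mathbf{1}^{\mathsf T}$. Put
\begin{equation}
A=\frac{m\sigma^2\tau_2}{N\eta\tau_1}.
\end{equation}
As $T\to\infty$ with everything else fixed,
\begin{equation}
\frac{\E\bar\Delta_T}{\ln T}\to A,
\qquad\text{and}\qquad
\frac{\bar\Delta_T}{\ln T}\to\frac A2\quad\text{in probability.}
\end{equation}
\end{theorem}

\textit{Proof: Given in Appendix D.}\hfill$\qed$

The losses do not appear in $A$. A steeper loss makes a displacement more costly, but it also shortens the recovery, and the two effects cancel. The second limit shows that errors accumulate in a typical run too. The factor $1/2$ arises because a typical run sees errors of size up to about $\sqrt T$, whereas the expectation is affected by errors of size up to about $T$.

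Now consider a budget $\tau_1R_1+\tau_2R_2\le R_c$ per update round, where $R_1$ and $R_2$ are the costs of a gradient step and of a communication round. At fixed $\eta$, the coefficient $A$ is smallest when $\tau_2=1$ and $\tau_1$ is as large as the budget allows. This is the opposite of the rule obtained in \cite{yan} for digital transmission. It concerns only the long-run term, since $B$ grows with $\tau_1$.

\subsection{Performance Comparison}

We compare plain inversion with two alternatives. The first sends each vector over two independent Rayleigh blocks and applies maximal-ratio combining. This gives $\nu=2$, so $\Sigma_T\le\tau_2\sum_kk^{-3}$. By Theorem~\ref{t2}, one repetition stops the accumulation on every graph.

The second is a channel without fading. Here Theorem~\ref{t1} gives the order of the error at every noise level.

\begin{theorem}\label{t4}
Let $|h|=1$. Define
\[
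V_i(k)=\sum_{n=1}^{k\tau_2}\sum_{j=1}^N\big((\bP^n)_{ji}\big)^2,\qquad
k_i=\min\{k\in\mathbb{Z},\ k\ge1:\ s^2V_i(k)\le L^2k^2\}.
\]
Then, with constants depending only on $K$,
\begin{equation}
B+\liminf_{T\to\infty}\E W_T\ \asymp\ B+\limsup_{T\to\infty}\E W_T\ \asymp\ B+\frac LN\sum_{i=1}^Nk_i .
\end{equation}
On chains and rings, the right side is of order $B+(s^4\tau_2/L)^{1/3}+s^2\tau_2/(NL)$.
\end{theorem}

\textit{Proof: Given in Appendix E.}\hfill$\qed$

\section{Conclusions}

We have shown that the channel error that survives local training is governed, on every graph and for every channel realization, by the overload of the mixed noise. Under inverted Rayleigh fading it grows logarithmically. For convex losses its long-run coefficient is independent of the losses and the topology. On large networks the topology decides how severe the fading may be before errors accumulate.

Our upper bounds concern the time average, or equivalently a uniformly chosen iterate. For the last iterate we have proved only the lower bound. Assumption~\ref{a2} also excludes losses that are flat along unbounded directions, as those of unregularized neural networks often are.

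\appendices

\section{Proof of Theorem 1}

Let $\Omega=\{1,\dots,T\}\times\{1,\dots,N\}$. For $f,f':\Omega\to\mathbb{R}^m$, put $\|f\|_1=\sum_p|f(p)|$ and $\ip f{f'}_\Omega=\sum_p\ip{f(p)}{f'(p)}$. Define $(\cS f)_t=f_{t-1}\bQ_1$, with $f_0=0$.

As a matrix indexed by $\Omega$, $\cS$ is nonnegative, with row and column sums at most one. The operator in \eqref{avg} is $\cA_r=(I+r(I-\cS))^{-1}$. It has the same properties, and
\begin{equation}\label{res}
I-\cA_r=r\,\cA_r(I-\cS).
\end{equation}
We adjoin a point $\partial$ at which all functions vanish, and choose $\cA_r(p,\partial)\ge0$ so that each row sums to one. Sums over $q$ include $\partial$.

For $u:\Omega\to\mathbb{R}^m$ and $a>0$, define
\[
v_r=\cA_ru,\qquad E_r(a)=\{p\in\Omega:|v_r(p)|>ar\},\qquad M(a)=\int_0^\infty\#E_r(a)\,dr .
\]
For $p\in E_r(a)$, let $e_r(p)=v_r(p)/|v_r(p)|$ and
\[
\Lambda_{r,p}(x)=\max\{|x|,ar\}-\ip{e_r(p)}{x}\ge0 .
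\]
Two lemmas are needed.

\begin{lemma}\label{l1}
For every $u$ and every $a>0$,
\begin{equation}\label{level}
aM(a)+\int_0^\infty\frac1r\sum_{p\in E_r(a)}\sum_q\cA_r(p,q)\,\Lambda_{r,p}(v_r(q))\,dr\le\|u\|_1 .
\end{equation}
In particular, $M(a)\le\|u\|_1/a$.
\end{lemma}

\textit{Proof: Given in Appendix F.}\hfill$\qed$

\begin{lemma}\label{l2}
Let $\lambda>0$ and $(I-\cS)u=\xi-g$. Suppose that $|g(p)|\le\lambda$ for all $p$, and that $g(p)=\lambda u(p)/|u(p)|$ whenever $u(p)\ne0$. Then $\|u\|_1\le C_0\lambda NT\,D_T(\lambda/2)$.
\end{lemma}

\textit{Proof: Given in Appendix G.}\hfill$\qed$

Let $u_t=\tilde\bw_t$. By \eqref{dyn}, $(I-\cS)u=\xi-g$. Moreover, $\|u\|_1/(NT)$ differs from $W_T$ by at most $L$.

\emph{Lower bound.} By \eqref{res}, $\cA_r\xi=\cA_rg+(u-v_r)/r$, and $|\cA_rg(p)|\le L$. So $|\cA_r\xi(p)|>2L$ forces $|u(p)|>Lr/2$ or $|v_r(p)|>Lr/2$. By Lemma~\ref{l1},
\[
NT\,D_T(2L)\le\frac{2\|u\|_1}L+M(L/2)\le\frac{4\|u\|_1}L .
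\]
This is the left inequality in \eqref{main}.

\emph{Upper bound.} We compare DFL with a slower system that always moves straight toward the origin. Let $\lambda=L/(2K)$ and $u^\circ_0=0$. Given $u^\circ_{t-1}$, let $x$ be the $i$-th column of $u^\circ_{t-1}\bQ_1+\xi_t$. Let $g^\circ_{t,i}$ be the projection of $x$ onto the ball of radius $\lambda$, and put $u^\circ_{t,i}=x-g^\circ_{t,i}$. Lemma~\ref{l2} applies to $(u^\circ,g^\circ)$, so
\begin{equation}\label{ucirc}
\|u^\circ\|_1\le C_0\lambda NT\,D_T(L/(4K)).
\end{equation}

The $\ell^2$ operator norm of $\cS$ is at most one, and $(I-\cS)(u-u^\circ)=g^\circ-g$. Hence $\ip{g^\circ-g}{u-u^\circ}_\Omega\ge0$. Since $\ip{g^\circ}{u^\circ}_\Omega\ge0$, we get
\begin{equation}\label{pass}
\ip gu_\Omega\le\ip g{u^\circ}_\Omega+\ip{g^\circ}u_\Omega\le L\|u^\circ\|_1+\lambda\|u\|_1 .
\end{equation}

Each gradient in $g_{t,i}$ is taken at a point $x$ with $|x-u_{t,i}|\le L$. Assumptions~\ref{a1} and~\ref{a2} give
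\[
\ip{\nabla F_i(x)}{u_{t,i}}\ge\mu(|u_{t,i}|-L-R)-GL\ge\mu(|u_{t,i}|-R-2KL).
\]
As $\eta\tau_1\mu=2\lambda$, it follows that $\ip gu_\Omega\ge2\lambda\big(\|u\|_1-(R+2KL)NT\big)$. Together with \eqref{pass}, this yields
\[
\|u\|_1\le2K\|u^\circ\|_1+2(R+2KL)NT .
\]
Now insert \eqref{ucirc}, and use $2K\lambda=L$ and $2(R+2KL)+L\le5B$. This gives the right inequality in \eqref{main}.\hfill$\qed$

\section{Proof of Theorem 2}

Fix $(t,i)$. Label the noise vectors injected before $\bw_t$ by $\iota=(n,j)$. Here $j$ is the device, and $n\in\{1,\dots,(t-1)\tau_2\}$ counts communication rounds backward. Put $a_\iota=(\bP^n)_{ji}$ and $k_\iota=\lceil n/\tau_2\rceil$. For each $k$, the $a_\iota$ with $k_\iota=k$ sum to $\tau_2$. Unrolling \eqref{dyn} gives
\begin{equation}\label{unroll}
\bw_{t,i}=\sum_\iota a_\iota\tilde n_\iota-\sum_{l=1}^{t-1}(g_l\bQ_{t-l})_i .
\end{equation}

\emph{Lower bound.} We use the reflection argument behind L\'evy's inequality. Exactly $k_\iota-1$ training phases lie between the injection of $\tilde n_\iota$ and $\bw_t$. By \eqref{unroll}, reversing the sign of $\tilde n_\iota$ therefore moves $\bw_{t,i}$ by at least $2a_\iota|\tilde n_\iota|-2L(k_\iota-1)$.

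For $x>0$, consider the independent events $\mathcal{E}_\iota=\{a_\iota|\tilde n_\iota|>x+\Gamma Lk_\iota\}$, listed in a fixed order. On their union, reverse the sign of the first $\tilde n_\iota$ whose event occurs. This is a measure-preserving involution of the union, and it moves $\bw_{t,i}$ by more than $2x$. Hence
\[
\Pr(|\bw_{t,i}|>x)\ge\tfrac12\Pr\Big(\bigcup_\iota\mathcal{E}_\iota\Big)\ge\tfrac12\Big(1-e^{-\sum_\iota\Pr(\mathcal{E}_\iota)}\Big).
\]
By \eqref{tail} and $\tau_2s\le\Gamma L$, we have $\Pr(\mathcal{E}_\iota)\asymp(sa_\iota)^\alpha(x+\Gamma Lk_\iota)^{-\alpha}$. These probabilities sum to at most $C\sum_kk^{-\alpha}<\infty$, so the right side is at least $c\sum_\iota\Pr(\mathcal{E}_\iota)$. Integrating over $x$ and averaging over $i$ gives
\[
\frac1N\sum_i\E|\bw_{t,i}|\ge c\,s^\alpha L^{1-\alpha}\Sigma_{t-1}.
\]
This is the bound for the last iterate.

By Jensen's inequality, $\sum_{i,j}((\bP^n)_{ij})^\alpha$ is nonincreasing in $n$. So $\Sigma_t\ge(t/T)\Sigma_T$ for $t\le T$, and $\frac1T\sum_{t\le T}\Sigma_{t-1}\ge\Sigma_T/4$. The lower bound in \eqref{two} follows.

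\emph{Upper bound.} We bound the expected overload by a truncation of Fuk--Nagaev type, a tool also used in \cite{bps}. Let $\theta=r/(1+r)$, $b_\iota=\theta^{k_\iota-1}a_\iota$ and $x=(1+r)L/(4K)$. Then
\begin{equation}\label{Y}
Y:=(1+r)(\cA_r\xi)_{t,i}=\sum_\iota b_\iota\tilde n_\iota,\qquad b_\iota\le1,\qquad\sum_\iota b_\iota\le\tau_2(1+r).
\end{equation}

Fix $\beta\in(1,\min\{\alpha,2\})$ and an integer $q$ with $2q>\alpha$ and $q(\beta-1)>1$. The vectors $X_\iota=x^{-1}b_\iota\tilde n_\iota\mathbf{1}\{b_\iota|\tilde n_\iota|\le x\}$ are independent and centered. By \eqref{tail},
\[
\Pr(b_\iota|\tilde n_\iota|>x)+\E|X_\iota|^{2q}\le C(sb_\iota/x)^\alpha,\qquad
\E|X_\iota|^2\le\E|X_\iota|^\beta\le Cb_\iota(s/x)^\beta .
\]
Rosenthal's inequality in Hilbert space \cite{pin} states that, for independent centered vectors,
\[
\E\Big|\sum_\iota X_\iota\Big|^{2q}\le C_q\Big[\sum_\iota\E|X_\iota|^{2q}+\Big(\sum_\iota\E|X_\iota|^2\Big)^q\Big].
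\]
With Markov's inequality and $\tau_2(s/L)^\beta\le\Gamma^\beta$, it gives
\[
\Pr(|Y|>x)\le C(s/L)^\alpha(1+r)^{-\alpha}\sum_\iota b_\iota^\alpha+C(1+r)^{-q(\beta-1)} .
\]
The last term is integrable in $r$. For the first,
\[
\int_0^\infty(1+r)^{-\alpha}\theta^{\alpha(k-1)}\,dr=\int_0^1(1-\theta)^{\alpha-2}\theta^{\alpha(k-1)}\,d\theta\le Ck^{1-\alpha}.
\]
Averaging over $(t,i)$ gives $\E D_T(L/(4K))\le C(s/L)^\alpha\Sigma_T+C$. Theorem~\ref{t1} and $L\le B$ finish the proof.\hfill$\qed$

\section{Proof of Corollary 2}

Let $N_n=\min\{n^{d/2},N\}$. We claim that, for every $i$,
\begin{equation}\label{heat}
\sum_j\big((\bP^n)_{ji}\big)^\alpha\asymp N_n^{1-\alpha}.
\end{equation}

The eigenvalues of $\bP$ are $(1+2\sum_l\cos\omega_l)/(2d+1)$, where $\omega$ runs over the $N$ grid frequencies in $(-\pi,\pi]^d$. Their moduli are at most $e^{-c|\omega|^2}$. Fourier inversion gives $(\bP^n)_{ji}\le\frac1N\sum_\omega e^{-cn|\omega|^2}\le C/N_n$, which is the upper bound in \eqref{heat}.

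By Chebyshev's inequality for the associated random walk, half the mass of a column of $\bP^n$ lies on at most $CN_n$ devices. H\"older's inequality then gives the lower bound. The chain is a ring of $2N$ devices folded in half. Each entry of its $\bP^n$ is a sum of two entries for that ring, so \eqref{heat} holds for the chain too.

Insert \eqref{heat} in \eqref{sigma} and use $N_n^{1-\alpha}\asymp n^{-(\alpha-1)d/2}+N^{1-\alpha}$. With \eqref{order}, this proves \eqref{grid}. If $N\ge T^{d/2}$, the first sum in \eqref{grid} dominates the second term by term. The three cases follow from $1-(\alpha-1)(d+2)/2=(d+2)(\nu_d-\nu)$.\hfill$\qed$

\section{Proof of Theorem 3}

Let $x_t$, $\bar g_t$ and $\zeta_t$ be the averages of the columns of $\bw_t$, $g_t$ and $\xi_{t+1}$. With $y_t=x_t-\bar g_t$, we have $x_{t+1}=y_t+\zeta_t$. The $\zeta_t$ are i.i.d.\ and symmetric, and $\zeta_t$ is independent of $\bw_1,\dots,\bw_t$.

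The vector $N\zeta_t$ is a sum of $N\tau_2$ independent copies of $\tilde n$. Its norm is at most the sum of their norms, and at least the largest norm minus the others. Regularly varying tails add under finite independent sums \cite[Sec.~VIII.8]{fel}. Hence, with $\gamma=\tau_2s^2/N=\eta\tau_1A$, as $\rho\to\infty$,
\begin{equation}\label{zeta}
\Pr(|\zeta_t|>\rho)\sim\frac\gamma{\rho^2},\qquad
\E[|\zeta_t|^2;|\zeta_t|\le\rho]\sim2\gamma\ln\rho,\qquad
\E[|\zeta_t|;|\zeta_t|>\rho]=O(1/\rho).
\end{equation}

Theorem~\ref{t2} gives the first of the two estimates
\begin{equation}\label{apriori}
\sum_{t\le T}\E|x_t|=O(T\ln T),\qquad\sup_{t,i}\E|\bw_{t,i}-x_t|<\infty .
\end{equation}
The second follows from \eqref{unroll}, because $\bP^n-\frac1N\mathbf{1}\mathbf{1}^{\mathsf T}$ decays geometrically, $\E|\tilde n|<\infty$ and $|g_{t,i}|\le L$.

\emph{Step 1: the loss as a drift.} By convexity,
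\[
F_i(x)-F_i(0)\le\ip{\nabla F_i(x)}x\le F_i(2x)-F_i(x).
\]
The functions $e\mapsto(F_i(\rho e)-F_i(0))/\rho$ on the unit sphere are bounded, $G$-Lipschitz and nondecreasing in $\rho$. They therefore converge uniformly. Thus $F_i(2x)-2F_i(x)=o(|x|)$, and
\[
\ip{\nabla F_i(x)}x=F_i(x)+o(|x|)\qquad\text{as }|x|\to\infty .
\]

Let $Z_t=\ip{\bar g_t}{x_t}$. Apply the last estimate at the points $\bw_{t,i}^{(j)}$, which lie within $L$ of $\bw_{t,i}$, and use the second part of \eqref{apriori}. For every $\varepsilon>0$ we obtain $\E|Z_t-\eta\tau_1\Delta_t|\le\varepsilon\E|x_t|+C_\varepsilon$. Hence
\begin{equation}\label{euler}
\sum_{t\le T}\E|Z_t-\eta\tau_1\Delta_t|=o(T\ln T).
\end{equation}

\emph{Step 2: the expectation.} Let $H$ be the Huber function of radius $\rho$, equal to $|x|^2/2$ for $|x|\le\rho$ and to $\rho|x|-\rho^2/2$ otherwise. Its gradient is $1$-Lipschitz, and $\nabla H(x_t)=\omega_tx_t$ with $\omega_t=\min\{1,\rho/|x_t|\}$. So $H(y_t)=H(x_t)-\omega_tZ_t+O(L^2)$.

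Put $J_t=\E[H(y_t+\zeta_t)-H(y_t)]$. Telescoping and \eqref{euler} give, uniformly in $\rho$ and in $T'\le T$,
\begin{equation}\label{tele}
\eta\tau_1\sum_{t\le T'}\E[\omega_t\Delta_t]=\sum_{t\le T'}J_t-\E H(x_{T'+1})+o(T\ln T).
\end{equation}
The remainder $H(y+\zeta)-H(y)-\ip{\nabla H(y)}\zeta$ lies between $0$ and $\min\{|\zeta|^2/2,\,2\rho|\zeta|\}$. It equals $|\zeta|^2/2$ when $|y|,|\zeta|\le\rho/2$. By \eqref{zeta}, as $\rho\to\infty$,
\begin{equation}\label{J}
(1-o(1))\Pr(|y_t|\le\rho/2)\,\gamma\ln\rho\le J_t\le(1+o(1))\,\gamma\ln\rho .
\end{equation}

For the upper bound, take $T'=T$ and $\rho=T\ln T$. We have $|x_t|\le LT+|\sum_{l<t}\zeta_l|$, and $LT\le\rho/2$ for large $T$. Splitting each $\zeta_l$ at norm $\rho$ gives
\[
\E(|x_t|-\rho)_+\le\frac T\rho\,\E[|\zeta_1|^2;|\zeta_1|\le\rho]+T\,\E[|\zeta_1|;|\zeta_1|>\rho]=O(1).
\]
Also $(1-\omega_t)|x_t|=(|x_t|-\rho)_+$, and $\Delta_t\le G(|x_t|+R+\frac1N\sum_i|\bw_{t,i}-x_t|)$. Therefore $\E[(1-\omega_t)\Delta_t]=O(1)$. Now \eqref{tele}, \eqref{J} and $H\ge0$ give $\E\bar\Delta_T\le(1+o(1))A\ln T$.

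For the lower bound, fix $\delta\in(0,1)$ and take $\rho=T/\ln T$. By \eqref{apriori}, some $T'\in[(1-\delta)T,T]$ has $\E|x_{T'+1}|=O(\ln T)$. For this $T'$, $\E H(x_{T'+1})\le\rho\,\E|x_{T'+1}|=O(T)$. Markov's inequality gives $\sum_{t\le T}\Pr(|y_t|>\rho/2)=O(\ln^2T)$. Since $\Delta_t\ge\omega_t\Delta_t\ge0$, \eqref{tele} and \eqref{J} yield $\E\bar\Delta_T\ge(1-\delta-o(1))A\ln T$. Let $\delta\to0$.

\emph{Step 3: a typical run.} We write $O_P$ and $o_P$ for orders in probability. We have $\max_{t\le T}|y_t|\le LT+\sum_{t\le T}|\zeta_t|=O_P(T)$. With \eqref{apriori}, this gives $\sum_{t\le T}|y_t|^{3/2}=O_P(T^{3/2}\ln T)$.

Consider the martingale differences
\[
d_t=\ip{y_t}{\zeta_t}\,\mathbf{1}\Big\{\sum_{l\le t}|y_l|^{3/2}\le T^{3/2}\ln^{5/4}T\Big\}.
\]
With probability tending to one, all the indicators for $t\le T$ equal one. Burkholder's inequality \cite{bur} and $\E|\zeta_1|^{3/2}<\infty$ give
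\[
\E\max_{T'\le T}\Big|\sum_{t\le T'}d_t\Big|^{3/2}\le C\,\E\Big(\sum_{t\le T}d_t^2\Big)^{3/4}\le C\sum_{t\le T}\E|d_t|^{3/2}=O(T^{3/2}\ln^{5/4}T).
\]
So $\max_{T'\le T}|\sum_{t\le T'}\ip{y_t}{\zeta_t}|=o_P(T\ln T)$. Expanding $|x_{t+1}|^2$ and using \eqref{euler}, we get, uniformly in $T'\le T$,
\begin{equation}\label{path}
\eta\tau_1\sum_{t\le T'}\Delta_t=\frac12\sum_{t\le T'}|\zeta_t|^2-\frac12|x_{T'+1}|^2+o_P(T\ln T).
\end{equation}

Next, discard the terms of $\sum_{t\le T}|\zeta_t|^2$ that exceed $T\ln T$. By \eqref{zeta}, this changes the sum with probability $O(1/\ln T)$. The remaining sum has mean asymptotic to $\gamma T\ln T$ and variance $O(T^2\ln T)$. Hence
\[
\sum_{t\le T}|\zeta_t|^2=(1+o_P(1))\,\gamma T\ln T .
\]

Taking $T'=T$ in \eqref{path} gives $\bar\Delta_T\le(A/2+o_P(1))\ln T$. For the reverse inequality, let $T'$ minimize $|x_{T'+1}|$ over $[(1-\delta)T,T]$. By \eqref{apriori}, $|x_{T'+1}|=O_P(\ln T)$. So \eqref{path} gives $\bar\Delta_T\ge((1-\delta)A/2-o_P(1))\ln T$. Let $\delta\to0$.\hfill$\qed$

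\section{Proof of Theorem 4}

The vector $Y$ in \eqref{Y} now has the law of $\sigma\sqrt V z$, where
\[
V=\sum_{k=1}^{t-1}\theta^{2(k-1)}\big(V_i(k)-V_i(k-1)\big).
\]
The increments of $V_i$ are nonincreasing, because $\bP$ is an $\ell^2$ contraction. So $V_i(k)/k$ is nonincreasing as well.

\emph{Upper bound.} Splitting the sum at $k=\lceil1+r\rceil$ gives $V\le2V_i(\lceil1+r\rceil)$. For $r\ge k_i$, it follows that $\E|Y|^2=s^2V\le4L^2k_i(1+r)$. Since $\E|Y|^4\le3(\E|Y|^2)^2$,
\[
\Pr\Big(|Y|>\frac{(1+r)L}{4K}\Big)\le CK^4\Big(\frac{k_i}{1+r}\Big)^2 .
\]
Integrating over $r$ gives $\E D_T(L/(4K))\le CK^4\frac1N\sum_ik_i$.

\emph{Lower bound.} Let $k=k_i-1$, and suppose that $t>k$ and $1\le r\le k/500$. Then $s^2V_i(k)>L^2k^2$. Using $\theta^r\ge e^{-1}$,
\[
s^2V\ge e^{-2}s^2V_i(\lceil r\rceil)\ge e^{-2}L^2rk\ge16L^2(1+r)^2 .
\]
Hence $\Pr(|Y|>2L(1+r))\ge\Pr(|z|>\sqrt m/2)\ge c$. Integrating over $r$ gives $\liminf_T\E D_T(2L)\ge\frac cN\sum_ik_i-C$.

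The first claim now follows from Theorem~\ref{t1}, $W_T\ge0$ and $L\le B$. On chains and rings, \eqref{heat} with exponent $2$ gives $V_i(k)\asymp\sqrt{k\tau_2}+k\tau_2/N$. So $k_i\asymp1+(s^4\tau_2/L^4)^{1/3}+s^2\tau_2/(NL^2)$, which is the second claim.\hfill$\qed$

\section{Proof of Lemma 1}

It is classical that averaging by a doubly stochastic matrix decreases $\sum_p(|f(p)|-c)_+$. We let the level $c$ rise with the time scale and keep track of the decrease. Define
\[
\Theta(r)=\sum_{p\in\Omega}(|v_r(p)|-ar)_+ .
\]
This function is nonnegative and locally Lipschitz, and $\Theta(0)=\|u\|_1$.

By \eqref{res}, $\partial_rv_r=-\cA_r(I-\cS)v_r=-(v_r-\cA_rv_r)/r$. So for almost every $r$, with $E=E_r(a)$,
\[
-\Theta'(r)=a\,\#E+\frac1r\sum_{p\in E}\Big(|v_r(p)|-\sum_q\cA_r(p,q)\ip{e_r(p)}{v_r(q)}\Big).
\]
The rows of $\cA_r$ sum to one, and its columns indexed by $\Omega$ sum to at most one. Therefore
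\[
\sum_{p\in E}\sum_q\cA_r(p,q)\max\{|v_r(q)|,ar\}\le ar\,\#E+\Theta(r)=\sum_{p\in E}|v_r(p)| .
\]
Combining the last two displays,
\[
-\Theta'(r)\ge a\,\#E+\frac1r\sum_{p\in E}\sum_q\cA_r(p,q)\Lambda_{r,p}(v_r(q)).
\]
Integration over $r$ proves \eqref{level}.\hfill$\qed$

\section{Proof of Lemma 2}

By scaling, assume $\lambda=1$. Put $U=\|u\|_1$, $D=NT\,D_T(1/2)$, $a=100$ and $b=102$. Call a pair $(r,p)$ \emph{good} if $|\cA_r\xi(p)|\le1/2$, and \emph{bad} otherwise. Pairs $(r,\partial)$ are good. Under Lebesgue measure times counting measure, the bad pairs have measure $D$. By \eqref{res},
\begin{equation}\label{uv}
u-v_r=r(\cA_r\xi-\cA_rg),\qquad\text{so}\qquad|u(p)-v_r(p)|\le\tfrac32r\quad\text{for good }(r,p).
\end{equation}

For $p\in E_r(a)$, define the misalignment and its total by
\[
\pi_r(p)=1-\ip{e_r(p)}{\cA_rg(p)}\ge0,\qquad\Pi=\int_0^\infty\sum_{p\in E_r(a)}\pi_r(p)\,dr .
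\]

\emph{Step 1: the total misalignment is small.} Fix $r$, $p\in E_r(a)$ and $q$. Let $\chi=\ip{e_r(p)}{g(q)}\in[-1,1]$. Since $u(q)=|u(q)|g(q)$,
\[
\Lambda_{r,p}(u(q))=\max\{|u(q)|,ar\}-\chi|u(q)|\ge\tfrac{ar}2(1-\chi).
\]
Indeed, the middle expression is at least $ar(1-\chi)$ if $\chi\ge0$, and at least $ar$ if $\chi<0$.

The function $\Lambda_{r,p}$ is $2$-Lipschitz and nonnegative. We use the first property and \eqref{uv} when $(r,q)$ is good, and the second property when it is bad. In both cases,
\[
\frac1r\Lambda_{r,p}(v_r(q))\ge\frac a2(1-\chi)-3-a\,\mathbf{1}\{(r,q)\text{ is bad}\}.
\]
Insert this in \eqref{level}. The average of $1-\chi$ under $\cA_r(p,\cdot)$ is $\pi_r(p)$, and the columns of $\cA_r$ indexed by $\Omega$ sum to at most one. We obtain
\[
(a-3)M(a)+\frac a2\Pi-aD\le U .
\]

By \eqref{uv}, a good pair with $|u(p)|>(a+\frac32)r$ has $p\in E_r(a)$. So $M(a)\ge U/(a+\frac32)-D$, and therefore
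\begin{equation}\label{Pi}
\Pi\le\frac{9U}{a^2}+4D .
\end{equation}

\emph{Step 2: the moving average exceeds the present value.} Let $(r,p)$ be good, with $p\in E_r(a)$. We omit the argument $p$. By \eqref{uv},
\[
|u|\le\frac{|u|^2+|v_r|^2}{2|v_r|}
=|v_r|+\ip{e_r}{u-v_r}+\frac{|u-v_r|^2}{2|v_r|}
\le|v_r|+r\Big(\pi_r-\frac12+\frac9{8a}\Big).
\]
Hence
\begin{equation}\label{gain}
\frac{|u(p)|}r+\frac25\le\frac{|v_r(p)|}r+\pi_r(p).
\end{equation}

\emph{Step 3: comparison of level sets.} Let $\psi(x)=\int_b^\infty\mathbf{1}\{x>y\}\,y^{-2}\,dy$. This function is nondecreasing, $b^{-2}$-Lipschitz, at most $1/b$, and zero for $x\le b$.

Suppose that $(r,p)$ is good and $|u(p)|/r+\frac25>b$. Then $|v_r(p)|/r>b-\frac25-\frac32>a$, so \eqref{gain} applies. Thus every pair satisfies
\[
\psi\Big(\frac{|u(p)|}r+\frac25\Big)\le\psi\Big(\frac{|v_r(p)|}r\Big)+\frac{\pi_r(p)}{b^2}\,\mathbf{1}\{p\in E_r(a)\}+\frac1b\,\mathbf{1}\{(r,p)\text{ is bad}\}.
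\]
Sum over $p\in\Omega$ and integrate over $r$. By Fubini's theorem, the left side becomes
\[
U\int_b^\infty\frac{dy}{y^2(y-2/5)}\ge\frac U{2b^2}+\frac{2U}{15b^3}.
\]
The first term on the right becomes $\int_b^\infty M(y)y^{-2}\,dy$, which is at most $U/(2b^2)$ by Lemma~\ref{l1}. The leading terms cancel, and \eqref{Pi} gives
\[
\frac{2U}{15b}\le\Pi+bD\le\frac{9U}{a^2}+(b+4)D .
\]
Since $\frac2{1530}-\frac9{10^4}>4\cdot10^{-4}$ and $b+4=106$, we conclude that $U\le3\cdot10^5D$.\hfill$\qed$

\end{document}
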